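\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Zeroth-Order Minimization of Nonsmooth Functions with Compressible Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed sensing allows a smooth function of $n$ variables with $p$-compressible gradients, $0<p<1$, to be minimized with a number of evaluations logarithmic in $n$, using directions that are fixed in advance. We determine what remains of this when the gradient may jump, as it does for a standard test function of the area. For convex Lipschitz functions in high dimension, we prove that the deterministic complexity of finding an $\epsilon$-minimizer is $\epsilon^{-4/(2-p)}$, up to logarithmic factors in $n$ and $1/\epsilon$. A method that draws its sparsity level at random needs only $\cO(\epsilon^{-2}\ln n)$ evaluations. Without convexity, the deterministic complexity of finding a Goldstein stationary point is $(n\epsilon^2)^{\Theta(1/\epsilon^{2})}$, and the lower bound holds even for gradients with two nonzero entries. Randomization again restores a logarithmic dependence on $n$.

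\medskip\noindent\textbf{Keywords:} derivative-free optimization, nonsmooth optimization, worst-case complexity, compressible gradients
\end{abstract}

\section{Introduction}

We study the minimization of a Lipschitz function $f:\R^n\to\R$ that is accessible only through its exact values. General methods for this problem pay at least a factor $n$. For convex $f$, the standard bounds are $\cO(n\epsilon^{-2})$ evaluations \cite{Shamir} and, up to logarithms, $n^2$ evaluations \cite{Protasov}. For nonconvex $f$, a $(\delta,\epsilon)$-stationary point in the sense of Goldstein \cite{Goldstein} can be found with $\cO(n\delta^{-1}\epsilon^{-3})$ evaluations \cite{KS}. The factor $n$ can be avoided when a minimizer is nearly sparse \cite{LiuYang}, or when $f$ is smooth and its gradients are nearly sparse \cite{Wang,ZORO,GraCe,GM}.

Our starting point is the method {\tt ZORO-FA} of Grapiglia and McKenzie \cite{GM}. If $\nabla f$ is Lipschitz continuous and $p$-compressible, it finds an $\epsilon$-stationary point with $\cO(s(\theta,p)\ln(n)\epsilon^{-2})$ evaluations. Here $s(\theta,p)\asymp\theta^{-2p/(2-p)}$ is the \emph{effective sparsity level}, and the relative accuracy $\theta$ is a constant. The sensing directions are drawn once, and a good draw works for all admissible $f$. The guarantee is therefore that of a deterministic method. However, the first experiment in \cite{GM} uses the max-$s$-squared function, whose gradient is sparse but discontinuous. The method does very well there, outside the scope of its analysis. This leads to our question: \emph{does gradient compressibility alone, with no smoothness, still give a logarithmic dependence on $n$, and can the directions still be fixed in advance?}

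The table gives the answer for $n\ge2\epsilon^{-2}$ and small $\epsilon$. The exponent $p$, the radius $\delta$ and the initial gap are fixed, and $\widetilde\Theta$ hides logarithms of $n$ and $1/\epsilon$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & deterministic & randomized\\
\midrule
convex & $\widetilde\Theta\big(\epsilon^{-4/(2-p)}\big)$ & $\cO(\epsilon^{-2}\ln n)$\\[2pt]
nonconvex & $(n\epsilon^2)^{\Theta(1/\epsilon^2)}$ & $\cO\big(\epsilon^{-3}\ln (n)\ln^3(1/\epsilon)\big)$\\
\bottomrule
\end{tabular}
\end{center}
Note that $\epsilon^{-4/(2-p)}\asymp s(\epsilon,p)\,\epsilon^{-2}$. So the effective sparsity level of \cite{GM} does govern the deterministic convex problem, but it must be evaluated at $\theta=\epsilon$. Randomization removes this factor. Without convexity, no deterministic method has a logarithmic dependence on $n$.

The closest lower bounds concern unstructured functions. Kerger \cite{Kerger} proved that deterministic convex minimization needs nearly $n^2$ exact values. Theorem~\ref{thm:cvxlow} adapts his family of functions and his volume argument, with the number of affine pieces decoupled from the dimension of their hidden parts. For Goldstein stationarity, the dimension-dependent deterministic lower bounds of \cite{Jordan} were recently improved to exponential ones \cite{Kornowski,DingYuan}. Theorem~\ref{thm:ncdet} shows that compressibility makes the complexity polynomial in $n$, of degree $\Theta(\epsilon^{-2})$. A gap between deterministic and randomized methods for smooth functions with small curvature trace appears in \cite{Peng}.

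Our upper bounds also borrow several ideas. Lemma~\ref{lem:nested} is a finite-step version of lexicographic differentiation \cite{Nesterov}. Lemma~\ref{lem:point} follows the random perturbation idea of \cite{LSV}, and Lemma~\ref{lem:scale} is a simple case of quantitative differentiation \cite{Dorronsoro}. Randomly truncated telescoping sums come from simulation \cite{RheeGlynn}. They have been used to debias proximal points \cite{Asi} and gradient compressors \cite{Zukerman}. Algorithm~2 uses the online-to-nonconvex conversion of \cite{CMO}.

\medskip\noindent\textbf{Contents.} Section~2 explains how to recover a gradient from function values in the presence of kinks. Section~3 states the methods and proves the upper and lower bounds. Section~4 returns to the max-$s$-squared function.

\section{Auxiliary Results}

Throughout, $n\ge6$, $p\in(0,1)$ and $\epsilon\in(0,1/2]$. Implied constants depend only on $p$. The norm $\|\cdot\|$ is Euclidean and $B$ is its closed unit ball. We write $|g|_{(j)}$ for the $j$-th largest of the numbers $|g_i|$, and $[g]_{(s)}$ for a best $s$-sparse approximation of $g$. Let
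\[
K_p=\{g\in\R^n:\ |g|_{(j)}\le j^{-1/p},\ j=1,\dots,n\},\qquad \Lambda=\frac1{1-p}.
\]
We use the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $f$ is locally Lipschitz and $\nabla f(x)\in K_p$ for almost every $x$.
\item[\textbf{A2}] $f$ is convex.
\item[\textbf{A3}] $f(0)-\inf f\le\Delta$.
\end{itemize}
For a $1$-Lipschitz function, A1 follows from the condition of \cite{ZORO,GM},
\begin{equation}\label{eq:relative}
|\nabla f(x)|_{(j)}\le\|\nabla f(x)\|\,j^{-1/p},\qquad j=1,\dots,n,
\end{equation}
imposed almost everywhere. All our hard instances are $1$-Lipschitz and satisfy \eqref{eq:relative}. Hence our results hold under either formulation.

Every $g\in\conv K_p$ has $\|g\|\le2$ and $\|g\|_1\le\Lambda$. Under A1, the same bounds hold for all Clarke subgradients, and
\begin{equation}\label{eq:lip}
|f(x)-f(x')|\le\min\{2\|x-x'\|,\ \Lambda\|x-x'\|_\infty\}.
\end{equation}
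We will recover vectors $g$ of two kinds, each with its own exponent $\alpha$:
\begin{equation}\label{eq:cases}
g\in K_p\ \text{ with }\alpha=\tfrac1p-\tfrac12,\qquad\text{or}\qquad g\in\conv K_p\ \text{ with }\alpha=\tfrac12 .
\end{equation}
In both cases, for all $s\ge1$,
\begin{equation}\label{eq:tail}
\nu_s(g):=\|g-[g]_{(s)}\|+s^{-1/2}\|g-[g]_{(s)}\|_1\le2\Lambda s^{-\alpha}.
\end{equation}
In the first case this follows by comparing sums with integrals. In the second it follows from $\|g-[g]_{(s)}\|^2\le\|g\|_1^2/s$.

\subsection{Gradient Approximation}

As in \cite{GM}, we take vectors $z_1,z_2,\ldots\in\{\pm1\}^n$ and define, for $j\ge0$,
\[
s_j=2^j,\qquad m_j=\lceil b\,s_j\ln n\rceil,\qquad Z^{(j)}=m_j^{-1/2}[z_1\ \cdots\ z_{m_j}]^T .
\]
We require that, for every $j$,
\begin{equation}\label{eq:rip}
0.9\|v\|^2\le\|Z^{(j)}v\|^2\le1.1\|v\|^2\quad\text{whenever }\|v\|_0\le4s_j .
\end{equation}
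If $b$ is a large enough absolute constant, independent Rademacher vectors violate \eqref{eq:rip} at level $j$ with probability at most $n^{-s_j}/2$; see \cite{Baraniuk} or \cite[Theorem 9.2]{FR}. Thus \eqref{eq:rip} holds at all levels with probability at least $1-1/n$. \emph{We fix one such sequence for the rest of the paper.}

\begin{lemma}[Theorem 2.1 in \cite{NT}]\label{lem:cosamp}
Under \eqref{eq:rip}, $k$ iterations of CoSaMP with sparsity $s_j$, applied to the data $Z^{(j)}g+e$, return $v$ with
$\|v-g\|\le2^{-k}\|g\|+20(\nu_{s_j}(g)+\|e\|)$.
\end{lemma}

Given numbers $y_1,y_2,\dots$, let $v^{(j)}$ be the result of $\lceil\alpha j\rceil+1$ such iterations on the data $m_j^{-1/2}(y_1,\dots,y_{m_j})$. If $4s_j>n$, let $v^{(j)}$ be the least-squares solution instead. By \eqref{eq:rip}, its error is at most $2\|e\|$. Put $v^{(-1)}=0$.

Fix $\eta\in(0,1)$, and let $J$ be the first index with $s_J\ge\min\{n,\eta^{-1/\alpha}\}$. We call $y$ an \emph{$\eta$-measurement} of $g$ if
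\[
\E\,(y_i-z_i^Tg)^2\le\eta^2,\qquad i=1,\dots,m_J .
\]
Both $y$ and $g$ may be random. Independently of them, draw a level $\ell\in\{0,\dots,J\}$ with $\mathbb P(\ell\ge j)=\pi_j:=s_j^{-\alpha-1/2}$ for $j\le J$, and set
\begin{equation}\label{eq:ghat}
\hat g=\sum_{j=0}^{\ell}\frac{v^{(j)}-v^{(j-1)}}{\pi_j}.
\end{equation}
Only $y_1,\dots,y_{m_\ell}$ have to be computed to form $\hat g$.

\begin{lemma}\label{lem:est}
Let $g$ and $\alpha$ be as in \eqref{eq:cases}, and let $y$ be an $\eta$-measurement of $g$. Define
\[
\Sigma=\sum_{j=0}^Js_j^{1/4-\alpha/2},\qquad M=(41\Lambda+20\cdot2^\alpha)(1+2^\alpha)\,\Sigma .
\]
Then $\E\|v^{(J)}-g\|\le61\Lambda\eta$ and $\E\hat g=\E v^{(J)}$. Moreover, $\E\|v^{(J)}\|^2$ and $\E\|\hat g\|^2$ are at most $M^2$, and $\E m_\ell=\cO(\Sigma\ln n)$.
\end{lemma}

\begin{proof}
Write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. At each level the data error satisfies $\|e\|_{L^2}\le\eta$. By Lemma~\ref{lem:cosamp} and \eqref{eq:tail},
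\[
\|v^{(j)}-g\|_{L^2}\le41\Lambda s_j^{-\alpha}+20\eta ,
\]
and the first term can be dropped if $s_j\ge n$. Taking $j=J$ proves the first claim. The identity $\E\hat g=\E v^{(J)}$ follows from independence and telescoping.

Since $s_J<2\eta^{-1/\alpha}$, we have $\eta\le2^\alpha s_j^{-\alpha}$ for $j\le J$. Hence
\[
\|v^{(j)}-v^{(j-1)}\|_{L^2}\le(M/\Sigma)\,s_j^{-\alpha},\qquad j=0,\dots,J,
\]
where $\|g\|\le2$ is used for $j=0$. Minkowski's inequality gives
\[
\|\hat g\|_{L^2}\le\frac M\Sigma\sum_{j=0}^Js_j^{-\alpha}\pi_j^{-1/2}=M ,
\]
and likewise $\|v^{(J)}\|_{L^2}\le M$. Finally, $\E m_\ell\le\sum_j\pi_jm_j$ and $\sum_j\pi_js_j\le\Sigma$.
\end{proof}

In the first case of \eqref{eq:cases}, $\Sigma=\cO(1)$, precisely because $p<1$. In the second case, $\Sigma=J+1$.

\subsection{Finite Differences Without Smoothness}

Near a kink, forward differences in different directions measure different gradients. We give three ways to obtain measurements of a single vector. The first is deterministic. Each direction is measured inside a ball on which all the previous measurements remain valid.

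\begin{lemma}[Nested differences]\label{lem:nested}
Suppose that A1 and A2 hold, and let $x\in\R^n$ and $q=\lceil\log_2(2\Lambda/\eta)\rceil$. With $2qm_J$ evaluations one can deterministically compute an $\eta$-measurement of $\nabla f(\xi)$, for some $\xi$ with $\|\xi-x\|\le\eta$ and $\nabla f(\xi)\in K_p$.
\end{lemma}

\begin{proof}
Start with the ball $x+\eta B$. Let $c+rB$ be the current ball and $z_i$ the next direction. Put $\phi(t)=f(c+tz_i)$. We maintain an interval $I$ and a bracket $[\lambda_-,\lambda_+]$ containing all secant slopes of $\phi$ on $I$. By \eqref{eq:lip}, we can begin with $I=[-\frac r{2\sqrt n},\frac r{2\sqrt n}]$ and $[-\Lambda,\Lambda]$.

Two evaluations give the secant slope $\lambda$ over the middle third of $I$. By convexity, $[\lambda_-,\lambda]$ is a bracket for the left third and $[\lambda,\lambda_+]$ is a bracket for the right third. Keep the one with the shorter bracket. After $q$ rounds, $\lambda_+-\lambda_-\le\eta$.

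Write the final interval as $[t'-h,t'+h]$, and set
\[
y_i=\frac{\lambda_-+\lambda_+}2,\qquad c'=c+t'z_i,\qquad r'=\frac{\eta h}8 .
\]
Then $c'+r'B\subset c+rB$. If $f$ is differentiable at $\xi\in c'+r'B$, convexity and \eqref{eq:lip} give
\[
z_i^T\nabla f(\xi)\le\frac{f(\xi+hz_i)-f(\xi)}h\le\frac{f(c'+hz_i)-f(c')}h+\frac{4r'}h\le\lambda_++\frac\eta2 .
\]
Using $-h$ gives $z_i^T\nabla f(\xi)\ge\lambda_--\eta/2$. Thus $|y_i-z_i^T\nabla f(\xi)|\le\eta$.

Continue with the ball $c'+r'B$ and the direction $z_{i+1}$. The balls are nested and the last has positive volume. By A1, it contains a suitable $\xi$.
\end{proof}

The other two constructions use ordinary forward differences,
\begin{equation}\label{eq:fd}
y_i=\frac{f(\xi+hz_i)-f(\xi)}h ,
\end{equation}
at a random point $\xi$.

\begin{lemma}\label{lem:point}
Suppose that A1 and A2 hold. Let $\rho=\eta/\sqrt n$, $h=\eta^2\rho/(2\Lambda n)$ and $\xi=x+\rho\gamma$, with $\gamma$ standard Gaussian. Then $\E\|\xi-x\|\le\eta$, and \eqref{eq:fd} is an $\eta$-measurement of $\nabla f(\xi)$, which lies in $K_p$ almost surely.
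\end{lemma}

\begin{proof}
Only the measurement error needs an argument. By convexity and \eqref{eq:lip}, $e_i=y_i-z_i^T\nabla f(\xi)$ lies in $[0,2\Lambda]$. The function $F(x)=\E f(x+\rho\gamma)$ has gradient $\rho^{-1}\E[f(x+\rho\gamma)\gamma]$, which is $(2/\rho)$-Lipschitz. Therefore
\[
\E e_i=\frac{F(x+hz_i)-F(x)}h-z_i^T\nabla F(x)\le\frac{hn}\rho ,
\]
and $\E e_i^2\le2\Lambda hn/\rho=\eta^2$.
\end{proof}

Without convexity, $f$ may oscillate at any prescribed scale, so we also randomize $h$. The measured vector is then an average of gradients, and lies only in $\conv K_p$.

\begin{lemma}\label{lem:scale}
Suppose that A1 holds. Given $\rho>0$, let $\xi$ be uniform in $x+\rho B$, and put $F(x)=\E f(\xi)$. There is an integer $R$, depending only on $n$ and $\eta$, with the following property. Let $h=2^{-r}\eta\rho/(2n)$, where $r$ is uniform in $\{1,\dots,R\}$ and independent of $\xi$. Then \eqref{eq:fd} is an $\eta$-measurement of a random vector $g\in\conv K_p$ with $\|\E g-\nabla F(x)\|\le\eta$.
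\end{lemma}

\begin{proof}
Fix a smooth probability density $\varphi$ supported in $B$. Put $\varphi_h=h^{-n}\varphi(\cdot/h)$ and $g=(\nabla f*\varphi_h)(\xi)\in\conv K_p$. By the divergence theorem and \eqref{eq:lip}, $\nabla F$ is $(2n/\rho)$-Lipschitz. Hence $\E[g\,|\,h]=(\nabla F*\varphi_h)(x)$ is within $\eta$ of $\nabla F(x)$.

Let $\tilde f=(f-f(x))\chi$, where $\chi$ is a $(1/\rho)$-Lipschitz cutoff with values in $[0,1]$, equal to $1$ on $x+2\rho B$ and to $0$ outside $x+3\rho B$. Replacing $f$ by $\tilde f$ changes neither $y$ nor $g$, and $\|\nabla\tilde f\|\le8$ almost everywhere. After this replacement, the function $\xi\mapsto y_i-z_i^Tg$ on $\R^n$ is obtained from $\tilde f$ by the Fourier multiplier $h^{-1}H(h\omega)$, where
\[
H(\omega)=e^{\mathrm iz_i^T\omega}-1-\mathrm i\,z_i^T\omega\,\widehat\varphi(\omega).
\]
Since $\widehat\varphi$ is a Schwartz function with $\widehat\varphi(0)=1$, we have $|H(\omega)|\le C_n\min\{1,\|\omega\|^2\}$, with $C_n$ depending only on $n$. Summing two geometric series over the possible values of $h$,
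\[
\sum_h|h^{-1}H(h\omega)|^2\le C_n^2\|\omega\|^2\sum_h\min\{\|h\omega\|^{-2},\|h\omega\|^2\}\le3C_n^2\|\omega\|^2 .
\]
Plancherel's theorem now gives
\[
\E(y_i-z_i^Tg)^2\le\frac{3C_n^2\int\|\nabla\tilde f\|^2}{R\,\vol(\rho B)}\le\frac{192\cdot3^nC_n^2}R ,
\]
which is at most $\eta^2$ for large $R$.
\end{proof}

\section{New Methods and their Complexity}

\subsection{Oracle Complexity Assuming Convexity}

We seek an \emph{$\epsilon$-minimizer}, that is, a point $x\in B$ with $f(x)\le\min_Bf+\epsilon$. Evaluations are allowed anywhere in $\R^n$. Algorithm~1 has a deterministic option (D) and a randomized option (R).

\begin{quote}
\textbf{Algorithm 1.} Compressed subgradient method.

\textbf{Step 0.} Choose (D) or (R). Set $\alpha=1/p-1/2$ and $\eta=\epsilon/(252\Lambda)$. With $M$ as in Lemma~\ref{lem:est}, set $T=\lceil4M^2\epsilon^{-2}\rceil$, $x_0=0$ and $t=0$.

\textbf{Step 1.} (D) Apply Lemma~\ref{lem:nested} at $x_t$, and set $g_t=v^{(J)}$.

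(R) Draw $\ell$, compute $y_1,\dots,y_{m_\ell}$ at $x_t$ as in Lemma~\ref{lem:point}, and set $g_t=\hat g$ by \eqref{eq:ghat}.

\textbf{Step 2.} Let $x_{t+1}$ be the projection of $x_t-g_t/(M\sqrt T)$ onto $B$. Set $t:=t+1$. If $t<T$, go to Step~1.

\textbf{Step 3.} Return $\bar x=\frac1T\sum_{t<T}x_t$.
\end{quote}

\begin{theorem}\label{thm:cvxup}
Suppose that A1 and A2 hold. With option (D), Algorithm~1 returns an $\epsilon$-minimizer after
\[
\cO\Big(\epsilon^{-2}\min\big\{n,\epsilon^{-\frac{2p}{2-p}}\big\}\ln(n)\ln(1/\epsilon)\Big)
\]
evaluations. With option (R), $\E f(\bar x)\le\min_Bf+\epsilon$, and the expected number of evaluations is $\cO(\epsilon^{-2}\ln n)$.
\end{theorem}

\begin{proof}
Condition on $x_t$, and let $g=\nabla f(\xi)$ be the measured gradient. For $w\in B$, convexity and \eqref{eq:lip} give
\[
f(w)\ge f(\xi)+g^T(w-\xi)\ge f(x_t)+g^T(w-x_t)-4\|\xi-x_t\| .
\]
Take expectations and apply Lemma~\ref{lem:est}. Since $\|w-x_t\|\le2$ and $4\eta+122\Lambda\eta\le\epsilon/2$, we obtain
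\begin{equation}\label{eq:cut}
f(w)\ge f(x_t)+\E[g_t\,|\,x_t]^T(w-x_t)-\epsilon/2\qquad\text{for all }w\in B .
\end{equation}
Let $x^*$ minimize $f$ on $B$. Expanding $\|x_{t+1}-x^*\|^2$, using that the projection is nonexpansive, and summing, we get
\begin{equation}\label{eq:regret}
\sum_{t<T}g_t^T(x_t-x^*)\le\frac{M\sqrt T}2+\frac1{2M\sqrt T}\sum_{t<T}\|g_t\|^2 .
\end{equation}
The right-hand side has expectation at most $M\sqrt T$. By \eqref{eq:cut} and Jensen's inequality, $\E f(\bar x)-f(x^*)\le M/\sqrt T+\epsilon/2\le\epsilon$.

Since $\Sigma=\cO(1)$, we have $T=\cO(\epsilon^{-2})$. With (D), an iteration costs $2qm_J$ evaluations, and $s_J<2\min\{n,\eta^{-2p/(2-p)}\}$. With (R), its expected cost is $1+\E m_\ell=\cO(\ln n)$.
\end{proof}

For $n\ge\epsilon^{-2}$, the bound for (R) is optimal up to the factor $\ln n$. Indeed, randomized methods need $\Omega(\epsilon^{-2})$ queries on the functions $\max_{i\le k}\pm x_i$ with $k\asymp\epsilon^{-2}$ \cite{BGP}, whose gradients are $1$-sparse. We now show that the much larger bound for (D) is also nearly optimal.

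\begin{theorem}\label{thm:cvxlow}
There are $c,\epsilon_0>0$, depending only on $p$, such that the following holds for $\epsilon\le\epsilon_0$. Every deterministic method that finds an $\epsilon$-minimizer of each convex $1$-Lipschitz function satisfying \eqref{eq:relative} almost everywhere needs, in the worst case, at least
\[
\frac c{\ln(1/\epsilon)}\,\min\big\{n,\epsilon^{-2}\big\}\,\min\big\{n,\epsilon^{-\frac{2p}{2-p}}\big\}
\]
evaluations.
\end{theorem}

\begin{proof}
Let $\alpha=1/p-1/2$ and $\kappa=1/24$. For a small constant $c_0=c_0(p)\le1$, put
\[
k=\lfloor\min\{n/3,\,c_0\epsilon^{-2}\}\rfloor,\qquad d=\lfloor\min\{n/3,\,c_0\epsilon^{-1/\alpha}\}\rfloor,\qquad a=4\kappa^{-4}\epsilon\sqrt k .
\]
Choose $\epsilon_0$ so that $k,d\ge2$. We show that $N\le kd/(8\ln(kd))$ evaluations do not suffice. This proves the theorem, because $kd\le\epsilon^{-4}$.

\emph{The functions.} Write the first $1+k+d$ variables as $(\zeta,u,v)\in\R\times\R^k\times\R^d$. For $W=(w_1,\dots,w_k)$, with each $w_i$ in the unit ball of $\R^d$, define
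\[
f_W=\tfrac12|\zeta|+a\max_{i\le k}\Big\{u_i+\frac\kappa{\sqrt k}\,w_i^Tv\Big\}.
\]
Almost everywhere, the gradient $g$ consists of an entry $\pm\frac12$, an entry $a$, and a block of $d$ entries whose norm is at most $4\kappa^{-3}\epsilon$. Choose $c_0$ so that $a\le\frac122^{-1/p}$ and $4\kappa^{-3}\epsilon\le\frac14(3d)^{-\alpha}$. For $3\le j\le d+2$,
\[
|g|_{(j)}\le\frac{(3d)^{-\alpha}}{4\sqrt{j-2}}\le\tfrac12\,j^{-1/p}.
\]
The bound $|g|_{(j)}\le\frac12j^{-1/p}$ also holds for all other $j$. Thus $\frac12\le\|g\|\le1$, and \eqref{eq:relative} holds.

\emph{The oracle.} We maintain nonempty compact convex sets $P_1,\dots,P_k\subset\R^d$, initially unit balls, such that every $W\in P_1\times\dots\times P_k$ agrees with all answers given so far. Let $d_i=\dim P_i$ and $V_i=\vol_{d_i}(P_i)/\omega_{d_i}$, where $\omega_m$ is the volume of the unit ball of $\R^m$.

Given a query $(\zeta,u,v)$, let $A_i(w)=u_i+\kappa k^{-1/2}w^Tv$. If $A_i$ is constant on $P_i$, call its value $\lambda_i$. Otherwise, consider the cap $P_i\cap\{A_i\ge\tau\}$ that contains a fraction $1/k$ of the volume of $P_i$. Its width is at most $2$. By Fubini's theorem, there is $\lambda_i\ge\tau$ with
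\[
\vol_{d_i-1}\big(P_i\cap\{A_i=\lambda_i\}\big)\ge\frac{\vol_{d_i}(P_i)}{2k}.
\]
Let $\lambda=\lambda_{i^*}=\max_i\lambda_i$, and answer $\frac12|\zeta|+a\lambda$. Intersect $P_{i^*}$ with $\{A_{i^*}=\lambda\}$, and every other $P_i$ with $\{A_i\le\lambda\}$.

Each $P_i$ with $i\ne i^*$ keeps its dimension and at least a fraction $1-1/k$ of its volume. The set $P_{i^*}$ is unchanged or loses one dimension. In the latter case $V_{i^*}$ falls by a factor of at most $kd$, since
\[
\frac{\omega_m}{\omega_{m-1}}=\int_{-1}^1(1-t^2)^{(m-1)/2}\,dt\ge\int_{-1}^1(1-|t|)^{m-1}\,dt=\frac2m .
\]
After $N$ queries, $\sum_i(d-d_i)\le N$. So at least half of the indices satisfy $d-d_i\le2N/k\le d/(4\ln(kd))$. For these indices,
\begin{equation}\label{eq:vol}
d_i\ge d/2\qquad\text{and}\qquad V_i\ge(1-1/k)^N(kd)^{-(d-d_i)}\ge e^{-d/2}.
\end{equation}

\emph{Two consistent instances.} By Urysohn's inequality, the mean width of $P_i$ within its affine hull is at least $2V_i^{1/d_i}$. Under \eqref{eq:vol}, this is at least $2/e$. Let $\theta$ be uniform on the unit sphere of $\R^d$. Its projection onto a $d_i$-dimensional subspace has uniform direction and an independent length, whose mean is at least $d_i/d$. Hence, under \eqref{eq:vol}, the expected width of $P_i$ in direction $\theta$ is at least $1/e$.

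It follows that, in some direction, the widths of $P_1,\dots,P_k$ average at least $1/(2e)>1/6$. Take extreme points $w_i,w_i'\in P_i$ in this direction and in the opposite one. The resulting $W$ and $W'$ agree with all answers, and their means $\bar w=\frac1k\sum_iw_i$ and $\bar w'=\frac1k\sum_iw_i'$ satisfy $\|\bar w-\bar w'\|\ge1/6$.

\emph{No common solution.} Put $\mu=\kappa\bar w$, $\mu'=\kappa\bar w'$ and $\Phi(\mu)=\sqrt{1+\|\mu\|^2}$. Consider the point
\[
\zeta=0,\qquad v=-\mu,\qquad u_i=k^{-1/2}\big(-1+\kappa(w_i-\bar w)^T\mu\big).
\]
Its squared norm is at most $\Phi(\mu)^2+\kappa^4$, and $f_W$ equals $-ak^{-1/2}\Phi(\mu)^2$ there. By positive homogeneity,
\[
\min_Bf_W\le-\frac a{\sqrt k}\,\frac{\Phi(\mu)^2}{\sqrt{\Phi(\mu)^2+\kappa^4}}\le-\frac a{\sqrt k}\Big(\Phi(\mu)-\frac{\kappa^4}2\Big),
\]
and similarly for $W'$. On the other hand, a maximum is at least an average. By the Cauchy--Schwarz inequality, every $x\in B$ therefore satisfies
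\[
\frac{f_W(x)+f_{W'}(x)}2\ge-\frac a{\sqrt k}\,\Phi\Big(\frac{\mu+\mu'}2\Big).
\]
On the ball of radius $\kappa$ we have $\nabla^2\Phi\succeq\Phi^{-3}I\succeq\frac12I$. Thus
\[
\frac{\Phi(\mu)+\Phi(\mu')}2-\Phi\Big(\frac{\mu+\mu'}2\Big)\ge\frac{\|\mu-\mu'\|^2}{16}\ge\frac{\kappa^2}{576}=\kappa^4 .
\]
So the optimality gaps of any $x\in B$ for $f_W$ and $f_{W'}$ average at least $a\kappa^4/(2\sqrt k)=2\epsilon$. The method returns the same point for both functions, and fails on one of them.
\end{proof}

\begin{corollary}
For all $n\ge6$ and $\epsilon\le\epsilon_0$, the deterministic complexity of finding an $\epsilon$-minimizer under A1 and A2 is
\[
\widetilde\Theta\Big(\min\big\{n,\epsilon^{-2}\big\}\,\min\big\{n,\epsilon^{-\frac{2p}{2-p}}\big\}\Big).
\]
\end{corollary}

\begin{proof}
In view of Theorems~\ref{thm:cvxup} and~\ref{thm:cvxlow}, it remains to show that $\cO(n\ln(1/\epsilon))$ calls to Step~1(D) also suffice. Starting from $B$, let $x_t$ be the centroid of the current set, and discard the points $w$ with $g_t^T(w-x_t)>0$. If $g_t=0$, then \eqref{eq:cut} shows that $x_t$ is an $\epsilon$-minimizer. Otherwise, by Gr\"unbaum's inequality, at most a fraction $1-1/e$ of the volume remains. Within $\cO(n\ln(1/\epsilon))$ steps, some $w\in x^*+\frac\epsilon8(B-x^*)$ is discarded. At that step, \eqref{eq:cut} and \eqref{eq:lip} give $f(x_t)\le f(w)+\epsilon/2\le f(x^*)+\epsilon$. We return the centroid with the smallest function value.
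\end{proof}

\subsection{Oracle Complexity Without Convexity}

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at the points of $x+\delta B$. The point $x$ is \emph{$(\delta,\epsilon)$-stationary} if $\dist(0,\partial_\delta f(x))\le\epsilon$. We assume that $0<\delta\le\Delta$.

\begin{theorem}\label{thm:ncdet}
Let $n\ge2\epsilon^{-2}$.
\begin{itemize}
\item[(a)] Under A1 and A3, a deterministic method finds a $(\delta,\epsilon)$-stationary point with $\cO\big(\frac\Delta{\delta\epsilon}(n\epsilon^2)^{16\Lambda^2/\epsilon^2}\big)$ evaluations.
\item[(b)] If $\epsilon\le2^{-1/p}/8$, every deterministic method needs at least $(n\epsilon^2)^{1/(200\epsilon^2)}-2$ queries in the worst case. This holds for piecewise affine $1$-Lipschitz functions satisfying A3 and \eqref{eq:relative} whose gradients are $2$-sparse, even if each query reveals the germ of $f$ at the query point.
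\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\tau=\epsilon/(2\Lambda)$ and $\mathcal D=B\cap\tau\mathbb Z^n$. Start at $x=0$. If some $d\in\mathcal D$ satisfies
\begin{equation}\label{eq:decrease}
f(x-\delta d)\le f(x)-\delta\epsilon/2,
\end{equation}
move to $x-\delta d$ and repeat. Otherwise, stop. By A3, there are at most $2\Delta/(\delta\epsilon)$ moves.

If $x$ is not $(\delta,\epsilon)$-stationary, there is a unit vector $u$ with $g^Tu>\epsilon$ for all $g\in\partial_\delta f(x)$. Rounding its entries toward zero gives $d\in\mathcal D$ with $\|d-u\|_\infty\le\tau$. Since $\|g\|_1\le\Lambda$, we have $g^Td>\epsilon/2$ on $\partial_\delta f(x)$. Lebourg's mean value theorem then yields \eqref{eq:decrease}. So the method stops only at a stationary point.

Finally, let $K=\lfloor\tau^{-2}\rfloor\ge2\epsilon^{-2}$. For $d\in\mathcal D$, the integer vector $d/\tau$ satisfies $\|d/\tau\|_1\le\|d/\tau\|^2\le K$. Hence
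\[
|\mathcal D|\le\binom{2n+K}K\le\big(e(1+n\epsilon^2)\big)^K\le(n\epsilon^2)^{4K}.
\]

(b) Let $\beta=2^{-1/p}/4$ and $k=\lceil\epsilon^{-2}/100\rceil$. Then $\binom{n-1}k\ge(n\epsilon^2)^k$. It is therefore enough to defeat a method that makes $N$ queries, where $(N+2)^2\le\binom{n-1}k$.

Answer each query $a$ with the germ of $x\mapsto\beta(x_1-a_1)$. Let $X$ consist of the queries, the origin and the output. For a $k$-element set $S\subset\{2,\dots,n\}$, with complement $S'$ in $\{2,\dots,n\}$, define
\[
\psi_S(d)=\min\Big\{\beta d_1-\tfrac12\max_{l\in S'}|d_l|,\ \ \tfrac12\min_{i\in S}d_i-2\beta d_1\Big\}.
\]
If $d_1>0$ and $\psi_S(d)\ge0$, then necessarily $S=\{i\ge2:d_i\ge4\beta d_1\}$. Thus each pair $a,a'\in X$ with $a_1>a_1'$ satisfies $\psi_S(a-a')\ge0$ for at most one $S$. There are fewer than $\binom{n-1}k$ such pairs. We can therefore fix $S$ and $\sigma>0$ such that $\psi_S(a-a')+\sigma<0$ for all of them. Define
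\[
f(x)=\max\Big\{-\Delta,\ \max_{a\in X}\,\min\big\{\beta(x_1-a_1),\ \psi_S(x-a)+\sigma\big\}\Big\}.
\]

Near $a\in X$, the term indexed by $a$ equals $\beta(x_1-a_1)$. A term indexed by $a'$ with $a_1'\ge a_1$ is no larger. All the remaining terms are negative at $a$. Hence $f(x)=\beta(x_1-a_1)$ near $a$. So $f$ agrees with all answers, and it satisfies A3.

The nonzero gradients of the affine pieces of $f$ are among
\[
\beta e_1,\qquad\beta e_1\pm\tfrac12e_l\quad(l\in S'),\qquad\tfrac12e_i-2\beta e_1\quad(i\in S).
\]
They are $2$-sparse, have norm less than $1$, and satisfy \eqref{eq:relative}. Each has inner product $\beta$ with $u=e_1+6\beta\sum_{i\in S}e_i$.

At the output $\hat x$ we have $f(\hat x)=0$. Since $\delta\le\Delta$, it follows that $f>-\Delta$ on a neighborhood of $\hat x+\delta B$. Thus every $g\in\partial_\delta f(\hat x)$ has $g^Tu=\beta$, and
\[
\|g\|\ge\frac\beta{\|u\|}=\big(\beta^{-2}+36k\big)^{-1/2}>\epsilon .
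\]
The last step uses $\beta^{-2}\le\epsilon^{-2}/4$ and $\epsilon^{-2}>256$.
\end{proof}

Randomization removes this obstruction. Algorithm~2 feeds the estimator \eqref{eq:ghat} into the scheme of \cite{CMO}. We include the short analysis because our estimator is biased.

\begin{quote}
\textbf{Algorithm 2.} Compressed method for nonconvex functions.

\textbf{Step 0.} Set $\alpha=1/2$, $\eta=\epsilon/(252\Lambda)$ and $\rho=\delta/2$. With $M$ as in Lemma~\ref{lem:est}, set $T=\lceil64M^2\epsilon^{-2}\rceil$, $K=\lceil16\Delta/(\delta\epsilon)\rceil$, $D=\delta/(2T)$, $x^1=0$ and $k=1$.

\textbf{Step 1.} Set $x_0=x^k$ and $d_1=0$. Perform Steps 2.1 and 2.2 for $t=1,\dots,T$.

\textbf{Step 2.1} Set $x_t=x_{t-1}+d_t$, and draw $w_t$ uniformly from $[x_{t-1},x_t]$. Compute $g_t=\hat g$ by \eqref{eq:ghat}, using the measurements of Lemma~\ref{lem:scale} at $w_t$.

\textbf{Step 2.2} Let $d_{t+1}$ be the projection of $d_t-Dg_t/(M\sqrt T)$ onto $DB$.

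\textbf{Step 3.} Set $x^{k+1}=x_T$. If $k<K$, set $k:=k+1$ and go to Step~1. Otherwise, return $\hat x$ drawn uniformly from $x^1,\dots,x^K$.
\end{quote}

\begin{theorem}\label{thm:ncran}
Suppose that A1 and A3 hold. Then Algorithm~2 returns $\hat x$ with $\E\dist(0,\partial_\delta f(\hat x))\le\epsilon$. Its expected number of evaluations is
\[
\cO\big(\Delta\,\delta^{-1}\epsilon^{-3}\ln(n)\ln^3(1/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
Let $F$ be as in Lemma~\ref{lem:scale}. Fix $k$, and put $G_k=\frac1T\sum_t\nabla F(w_t)$. Since $\|w_t-x^k\|\le\delta/2$ and $\rho=\delta/2$, we have $G_k\in\partial_\delta f(x^k)$.

By Lemmas~\ref{lem:est} and~\ref{lem:scale}, the mean of $g_t$ given $w_t$ and the past is within $62\Lambda\eta\le\epsilon/4$ of $\nabla F(w_t)$. Its conditional second moment is at most $M^2$. Orthogonality of martingale differences gives
\[
\E\Big\|\sum_tg_t\Big\|\ge T\,\E\|G_k\|-M\sqrt T-\frac{T\epsilon}4 .
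\]
The pathwise inequality \eqref{eq:regret}, rescaled to $DB$, holds for every comparison point in $DB$. Choosing the best one, we get
\[
\E\sum_tg_t^Td_t\le-D\,\E\Big\|\sum_tg_t\Big\|+DM\sqrt T .
\]
Since $w_t$ is uniform on its segment,
\[
\E\big[F(x^{k+1})-F(x^k)\big]=\E\sum_t\nabla F(w_t)^Td_t\le\E\sum_tg_t^Td_t+\frac{DT\epsilon}4 .
\]
Combining the three inequalities and dividing by $DT=\delta/2$,
\[
\E\|G_k\|\le\frac2\delta\,\E\big[F(x^k)-F(x^{k+1})\big]+\frac{2M}{\sqrt T}+\frac\epsilon2 .
\]
Average over $k$, and use $F(0)-\inf F\le\Delta+\delta\le2\Delta$. The first two terms each contribute at most $\epsilon/4$, which proves the first claim.

The expected cost is $KT(1+\E m_\ell)=\cO(\Delta\delta^{-1}\epsilon^{-3}\Sigma^3\ln n)$, and $\Sigma=J+1=\cO(\ln(1/\epsilon))$.
\end{proof}

\section{An Illustrative Example}

The max-$s$-squared function is $f_{ms}(x)=\|[x]_{(s)}\|^2$. In \cite{GM} it is minimized from Gaussian starting points, which almost surely are not kinks. At a kink, {\tt ZORO-FA} can stall.

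\begin{proposition}
Let $n\ge8$ and $s\le n/2$. Applied to $f_{ms}$ from $x_0=(-1,\dots,-1)$, {\tt ZORO-FA} \cite[Algorithm 1]{GM} never accepts a step, for any admissible parameters and any sensing directions.
\end{proposition}

\begin{proof}
Acceptance requires a value below $f_{ms}(x_0)=s$. A compressed trial step changes fewer than $n/\ln n\le n-s$ coordinates. At least $s$ entries remain equal to $-1$, so the step is rejected. The other trial steps use forward differences along the coordinate axes. At $x_0$ these are all equal and nonnegative. The trial point is therefore $cx_0$ with $c\ge1$, and it is rejected as well.
\end{proof}

By contrast, $\sqrt{f_{ms}}$ is a norm whose gradient is, almost everywhere, an $s$-sparse unit vector. Every translate of $s^{1/2-1/p}\sqrt{f_{ms}}$ thus satisfies A1 and A2, for every $p\in(0,1)$. Theorem~\ref{thm:cvxup} applies to these functions whether or not the iterates meet a kink.

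\section{Conclusion}

With randomization, compressible gradients give a logarithmic dependence on the dimension for Lipschitz objectives, convex or not. A guarantee that holds for all objectives after a single draw, as for {\tt ZORO-FA}, is much more expensive. It costs $\widetilde\Theta(s(\epsilon,p)\epsilon^{-2})$ evaluations for convex functions in high dimension, and a power of $n$ of degree $\Theta(\epsilon^{-2})$ for nonconvex ones.

We have not closed the logarithmic gaps in the convex case or found the constant in the exponent of Theorem~\ref{thm:ncdet}. We do not claim that Theorem~\ref{thm:ncran} is optimal. Our methods take $p$ and the scale of the gradients as inputs. Lemmas~\ref{lem:nested} and~\ref{lem:scale} use extremely small increments and so rely on exact function values. Algorithm~1 with option (R) needs only increments polynomial in $\epsilon/n$, and is the natural candidate for implementation.

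\end{document}
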